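# A Factorial Trade-off between Samples and Rounds in KL Control with Log-Linear Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider total cost Markov decision problems with KL control cost whose optimal value function is exactly log-linear in $d$ features. The convex method of Abbasi-Yadkori, Bartlett, Chen and Malek (2015) draws trajectories from a distribution fixed in advance, and its guarantee contains a distribution mismatch term. We determine the price of removing this term when the model can be read, without noise, only along sampled trajectories.

Suppose that the sampling distribution may be chosen $r$ times. In the worst case, learning the optimal trajectory distribution to total variation $1/4$ takes $(d!)^{1/r}$ trajectories per round, up to factors polynomial in $d$. The sharp lower bound uses long horizons. With polynomially bounded horizon and costs, we prove a lower bound of $(d!)^{(1-\eta)/r}/\mathrm{poly}(d)$ for every fixed $\eta>0$, which also applies to constant excess cost. Hence a polynomial sample budget requires $\Omega(d)$ rounds.

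## 1. Introduction

In a Markov decision problem with KL control cost, the controller chooses the distribution of the next state and pays for its divergence from given passive dynamics. The Bellman equation becomes linear after exponentiation (Kappen, 2005; Todorov, 2006). Abbasi-Yadkori et al. (2015) use this to treat large state spaces. They take value functions $J_w=-\log\Psi w$ with $w\in\mathbb R^d$ and minimize a convex objective, using trajectories drawn from a distribution $v$.

When the optimal value function $J^*$ lies in this class, their Theorem 1 bounds the excess cost of an $\epsilon$-optimal solution $\widehat w$ by
$$\|P_{\widehat w}-v\|_1\,\max_T\sum_{x\in T}|J_{\widehat w}(x)-LJ_{\widehat w}(x)|+\epsilon. \tag{1}$$
Here $L$ is the Bellman operator and $P_{\widehat w}$ is the trajectory distribution of the greedy policy. The first term asks $v$ to resemble a policy that has not yet been computed. Two remedies suggest themselves: design $v$ more cleverly, or solve the problem several times and update $v$ in between.

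We determine how far both remedies go, assuming exact realizability and noiseless local access to the model. With $r$ rounds, the number of trajectories per round needed for constant total variation error is $(d!)^{1/r}$, up to factors polynomial in $d$. The lower bound allows any estimator and any history-dependent sampling rule. Its instances have nonnegative features and at most two successors per state.

Dependence on a well-chosen sampling distribution is familiar from approximate linear programming (de Farias and Van Roy, 2004). Several results concern adaptivity in ordinary MDPs with linear features. Zanette (2021) separates batch from online learning exponentially. Johnson et al. (2024) show that polynomial sample complexity needs $\Omega(\log\log d)$ batches. For linear MDPs with stage-dependent parameters, Huang et al. (2022) show that the number of deployments must be nearly linear in the horizon, with a further factor $d$ for deterministic policies.

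With full adaptivity, Weisz et al. (2021, 2022) study planning with linear optimal values, and Foster et al. (2025) study linear KL-regularized action values. All of these models differ from ours. We know of no earlier trade-off between samples and rounds for log-linear value functions.

Our upper bound combines three known tools: barycentric spanners (Awerbuch and Kleinberg, 2008), counting independent Bellman constraints (Wen and Van Roy, 2013; Weisz et al., 2021), and pessimism (Jin et al., 2021). Our lower bound reveals a secret block by block, as in parallel optimization (Nemirovski, 1994), and describes trees by flows, as in Bengio et al. (2021). Its main new ingredient is a tournament gadget that lets the same features be reused in every round.

### 1.1. Notation

We write $[n]=\{1,\dots,n\}$, $M(x,:)$ for a row of a matrix $M$, and $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1$. A policy and its trajectory distribution share a symbol.

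## 2. Total Cost Problems

The state space $\mathcal X$ is finite, with initial state $x_1$ and absorbing goal $x_\infty$. The passive dynamics $P_0$ have no other loops. State costs satisfy $q\ge0$ and $q(x_\infty)=0$. For a trajectory $T$ from $x_1$ to $x_\infty$, let $q(T)=\sum_{x\in T}q(x)$. The cost of a policy $P$ is
$$J_P(x_1)=\sum_T P(T)\Big(q(T)+\log\frac{P(T)}{P_0(T)}\Big).$$
The function $Z^*=e^{-J^*}$ is the unique solution of $Z^*=e^{-q}P_0Z^*$ with $Z^*(x_\infty)=1$. The optimal policy $P^*$ satisfies
$$P^*(T)=\frac{P_0(T)e^{-q(T)}}{Z^*(x_1)},\qquad J_P(x_1)-J^*(x_1)=\mathrm{KL}(P\,\|\,P^*). \tag{2}$$
Let $B$ be the maximum of $q(T)-\log P_0(T)$ over trajectories of positive probability.

Let $\Psi\in\mathbb R^{|\mathcal X|\times d}$ be a feature matrix. We keep the positivity condition of Abbasi-Yadkori et al. and add realizability.

**Assumption A.** There are a known compact convex set $\mathcal W\subset\mathbb R^d$ and a number $g>0$ such that $\Psi(x,:)w\ge g$ and $\Psi(x_\infty,:)w=1$ for all $x$ and all $w\in\mathcal W$. Moreover, $Z^*=\Psi w^*$ for some $w^*\in\mathcal W$.

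The greedy policy of $w$ is $P_w(x,x')\propto P_0(x,x')\Psi(x',:)w$.

### 2.1. Sampling in Rounds

A visit to $x$ reveals $q(x)$, $P_0(x,:)$, and the features of $x$ and of its successors. This is the information used to compute a greedy step or a stochastic subgradient.

A *sampler* is a randomized rule that starts at $x_1$ and chooses each successor using everything seen on its own trajectory. Every greedy policy is a sampler.

An *$(r,N)$-learner* works in $r$ rounds. In each round it chooses $N$ samplers, using all data from earlier rounds, and runs them without communication between them. It finally returns a sampler as its policy. Its computation is unrestricted. The method of Abbasi-Yadkori et al., with $v$ generated by any sampler, is the case $r=1$.

### 2.2. An Upper Bound

Our sampler follows a central weight vector among those consistent with the Bellman equations it knows. It recomputes this vector whenever it meets a new equation. The algorithm and its analysis are in Appendix A.

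**Theorem 1.** *Under Assumption A, for all $r,N\ge1$, the $(r,N)$-learner in Figure 1 returns $\widehat w\in\mathcal W$ such that*
$$\mathbb E\,\mathrm{TV}(P_{\widehat w},P^*)\le\frac{e\,d^2(d!)^{1/r}}{N},\qquad \mathbb E\,J_{P_{\widehat w}}(x_1)-J^*(x_1)\le(1+B)\,\frac{e\,d^2(d!)^{1/r}}{N}.$$

Neither bound has a mismatch term or depends on $g$. The first is also independent of the horizon and the costs.

## 3. A Matching Lower Bound

**Theorem 2.** *Let $d\ge24$ and $r,N\ge1$. Suppose that either*

*(a) $N\le (d!)^{1/r}/(200\,d^5)$, or*

*(b) $N\le (d!)^{\frac{C}{(C+6)r}}/d^{\,C+2}$ for some integer $C\ge1$.*

*There is a finite family of problems satisfying Assumption A, with $d$ nonnegative features and at most two successors per state, for which the following holds. Every $(r,N)$-learner, on some problem in the family, returns with probability at least $2/3$ a policy $P$ with*
$$\mathrm{TV}(P,P^*)\ge0.49\qquad\text{and}\qquad J_P(x_1)\ge J^*(x_1)+1.$$
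*The horizon, $B$ and $\log(1/g)$ are $O(d^2N\log(dN))$ in case (a), and $O(Cd^{C+1}\log d)$ in case (b).*

Let $N^*(d,r)$ be the least $N$ for which some $(r,N)$-learner has expected total variation error at most $1/4$ on all problems satisfying Assumption A. For $d\ge24$ and every $r$, Theorems 1 and 2(a) give
$$\frac{(d!)^{1/r}}{200\,d^5}\;<\;N^*(d,r)\;\le\;11\,d^2\,(d!)^{1/r}.$$

Now suppose that $N$ is polynomial in $d$, $B$, $\log(1/g)$ and the horizon. Theorem 2(b) with $C=1$ shows that excess cost below $1$, with probability above $1/3$, requires $r=\Omega(d)$. Thus, with such a budget, the first term of (1) cannot be removed by a better sampler, a different objective, or $o(d)$ repetitions. Conversely, for any fixed $c>0$, Theorem 1 gives expected excess cost $\epsilon$ with $\lceil d/c\rceil$ rounds of $O((1+B)d^{c+2}/\epsilon)$ trajectories.

The hard instances have exponentially small $g$. Some such condition is unavoidable, since (2) gives $P^*(T)\le P_0(T)/g$.

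The construction starts from a lock whose key is a permutation of the features. The weights decrease geometrically along the permutation, and at each fork the optimal policy chooses the heaviest remaining feature. A lock with $m$ features has $m!$ keys. Placing $r$ separate locks in series therefore gives only about $(d/r)!$.

To reach $(d!)^{1/r}$, all rounds must share one lock. The obstacle is exact realizability. Every wrong branch eventually terminates, and its terminal costs disclose the weight of its feature. We hide these weights behind tournaments. With only two extra features, a tournament of $M-1$ binary choices sends any sampler to an uninformative leaf with probability $1-1/M$, however large $M$ is. Appendix B gives the details.

## 4. Average Cost Problems

The lower bound also holds for average costs, even if the optimal average cost $b$ is given. Here a trajectory is an excursion from $x_1$ back to $x_1$. The returned sampler is restarted at each visit to $x_1$, which covers every greedy policy. We write $\lambda_P$ for its average cost.

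**Corollary 3.** *Under the hypotheses of Theorem 2, there is a finite family of average cost problems with irreducible aperiodic passive dynamics, a common optimal average cost $b$, and differential value functions $-\log\Psi w^*$ with $d$ nonnegative features. Every $(r,N)$-learner, on some problem in the family, returns with probability at least $2/3$ a policy with $\lambda_P\ge b+1$.*

## 5. Conclusions

Under exact realizability and local access, the convex formulation of KL control does not remove the need for sequential exploration. Each of $r$ rounds must bear an $r$th root of $d!$, up to polynomial factors. Our upper bound uses exact observations, and we leave its extension to noisy or misspecified problems open.

## A. Algorithm and Proofs of Section 2

For each state $x$, define the subspace
$$E(x)=\{w:\Psi(x,:)w=e^{-q(x)}P_0(x,:)\Psi w\}.$$
It contains $w^*$ and is known after a visit to $x$.

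A *spanner* of a compact set $K\subset\mathbb R^d$ is a linearly independent list $s_1,\dots,s_k\in K$ such that every point of $K$ equals $\sum_i\alpha_is_i$ with all $|\alpha_i|\le1+1/d$. One always exists, since a basis of $\operatorname{span}K$ drawn from $K$ with maximal volume has $|\alpha_i|\le1$ by Cramer's rule. Awerbuch and Kleinberg (2008) compute one with polynomially many linear optimizations over $K$.

> **Sampler $v_S$**, for a subspace $S\ni w^*$. Set $S'=S$ and $x=x_1$. While $x\ne x_\infty$:
>
> 1. Replace $S'$ by $S'\cap E(x)$.
> 2. If $x=x_1$ or $S'$ has just shrunk, let $\bar w$ be the average of a spanner of $\{w/(\Psi(x,:)w):w\in\mathcal W\cap S'\}$.
> 3. Move to a successor drawn from $P_{\bar w}(x,\cdot)$.
>
> **Learner.** Set $S_0=\mathbb R^d$. For $i=1,\dots,r$, draw $N$ independent trajectories from $v_{S_{i-1}}$, and let $S_i$ be the intersection of $S_{i-1}$ with $E(x)$ over all visited $x$.
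>
> **Return** a minimizer $\widehat w$ of $\Psi(x_1,:)w$ over $\mathcal W\cap S_r$.

*Figure 1. Sampling with recentering.*

The key estimate compares this sampler with the optimal policy.

**Lemma 4.** *Let $\dim S=n$. If a path $\pi=(x_1,\dots,x_t)$ with $t\ge2$ satisfies $\dim\big(S\cap E(x_1)\cap\dots\cap E(x_{t-1})\big)\ge n'\ge1$, then*
$$P^*(\pi)\le e\cdot n(n-1)\cdots n'\cdot v_S(\pi).$$

*Proof.* Cut the path at those states among $x_1,\dots,x_{t-1}$ where $\bar w$ is computed. Consider a piece from $x$ to $y$, with subspace $S'$ and spanner $s_1,\dots,s_k$, where $k\le\dim S'$.

Both $w^*$ and $\bar w$ lie in $E(x')$ for every state $x'$ of the piece except possibly $y$. For either vector $w$, the probability of the piece under $P_w$ therefore telescopes to
$$\Big(\prod_{x'\to x''}P_0(x',x'')e^{-q(x')}\Big)\frac{\Psi(y,:)w}{\Psi(x,:)w}.$$
We have $\Psi(x,:)\bar w=1$ and $\Psi(y,:)s_i>0$. Expanding $w^*/(\Psi(x,:)w^*)$ in the spanner gives
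$$\frac{\Psi(y,:)w^*}{\Psi(x,:)w^*}\le\Big(1+\frac1d\Big)\sum_i\Psi(y,:)s_i=\Big(1+\frac1d\Big)k\,\Psi(y,:)\bar w.$$
So the piece has likelihood ratio at most $(1+1/d)\dim S'$. The dimensions of different pieces are distinct integers in $[n',n]$. Multiplying over the at most $d$ pieces proves the claim. ∎

*Proof of Theorem 1.* Let $n_i=\dim S_i\ge1$. Say that a trajectory *cuts* $S$ if it contains a state $x$ with $S\not\subseteq E(x)$. Let $\beta_i$ and $p_i$ be the probabilities of cutting $S_i$ under $P^*$ and under $v_{S_{i-1}}$, respectively.

Stop a trajectory at its first state with $S_i\not\subseteq E(x)$. At all earlier states $E(x)\supseteq S_i$, so Lemma 4 applies with $n=n_{i-1}$ and $n'=n_i$. Its conclusion is trivial for a path with one state. Summing over the stopped paths gives
$$\beta_r\le\beta_i\le e\,d\,\frac{n_{i-1}!}{n_i!}\,p_i.$$
The $r$ ratios $n_{i-1}!/n_i!$ have product at most $d!$, so one of them is at most $(d!)^{1/r}$. Hence
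$$\beta_r\le e\,d\,(d!)^{1/r}\sum_{i=1}^rp_i.$$

Within round $i$, intersect the subspaces one trajectory at a time. The conditional probability that the next trajectory cuts the current subspace never increases, and it ends at $p_i$. Every cut lowers the dimension. Thus $N\,\mathbb Ep_i\le\mathbb E(n_{i-1}-n_i)$, and summing over $i$ yields
$$\mathbb E\beta_r\le e\,d^2(d!)^{1/r}/N.$$

If $T$ does not cut $S_r$, telescoping and the choice of $\widehat w$ give
$$P_{\widehat w}(T)=\frac{P_0(T)e^{-q(T)}}{\Psi(x_1,:)\widehat w}\ge P^*(T).$$
Therefore $\mathrm{TV}(P_{\widehat w},P^*)\le\beta_r$, which proves the first bound.

For $u\ge u'>0$ we have $u\log(u/u')\le(u-u')(1+\log(u/u'))$. Also $P^*(T)\ge e^{-B}$, because $Z^*(x_1)\le1$. Dropping the negative terms of the divergence gives $\mathrm{KL}(P_{\widehat w}\|P^*)\le(1+B)\mathrm{TV}(P_{\widehat w},P^*)$. The second bound follows from (2). ∎

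## B. Proofs of Section 3

### B.1. The Hard Family

In this appendix $L$ is an integer parameter. Fix $L\ge1$ and an integer $M\ge2$ with
$$24\,d\,(Md^3)^L\le d!. \tag{3}$$
Put
$$m=d-1-2L,\qquad H=m^2+LM,\qquad\delta=m^{-2}(2M)^{-2H-3}.$$
By (3), $m\ge1$ and $m!\ge d!/d^{2L+1}\ge24(Mm)^L$.

**Blocks.** Choose $0=t_0<t_1<\dots<t_L<t_{L+1}=m$ so that
$$\prod_{t_{j-1}<t\le t_j}(m-t+1)\ge M\quad(j\in[L]),\qquad (m-t_L)!\ge24. \tag{4}$$
This is possible by taking $t_1,\dots,t_L$ successively as small as allowed, since each product is then below $Mm$. Block $j$ consists of the indices $t_{j-1}<t\le t_j$.

**The secret.** Draw a uniform permutation $(y_1,\dots,y_m)$ of $[m]$. Independently, draw i.i.d. uniform labels $\tau_j(y)\in[M]$ for $j\in[L]$ and $y\in[m]$. Let $\omega_j$ consist of the $y_t$ with $t$ in block $j$, together with $\tau_j$ if $j\le L$. Write
$$R_t=\{y_t,\dots,y_m\},\qquad Y_j=R_{t_j+1},\qquad Y_{L+1}=\emptyset.$$

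**The weights.** Name the standard basis vectors of $\mathbb R^d$ as $e_0,e_1,\dots,e_m$ and $f_j,f_j'$ for $j\in[L]$. Define
$$D_j=f_j-f_j'+\sum_{y\in Y_j}\tau_j(y)e_y,\qquad U_j=f_j+f_j'+\sum_{y\in Y_j}e_y.$$
Call $\operatorname{val}(F)=F^\top w^*$ the *value* of a vector $F$. We specify $w^*$ by
$$\operatorname{val}(e_0)=1,\quad \operatorname{val}(e_{y_t})=\delta^{2t},\quad \operatorname{val}(D_j)=0,\quad \operatorname{val}(U_j)=\nu_j:=4M\delta^{2t_j+2}.$$
Since $\sum_{y\in Y_j}\operatorname{val}(e_y)\le2\delta^{2t_j+2}$, we have
$$|\operatorname{val}(f_j-f_j')|\le2M\delta^{2t_j+2}\le\operatorname{val}(f_j+f_j')\le1.$$
Hence $w^*$ lies in $\mathcal W=\{w\in[0,1]^d:w_0=1\}$.

We now build a tree whose nodes $x$ carry vectors $F(x)$. The value of each internal node will be the sum of the values of its children.

**Forks.** The root is $X_1$, with $F(X_1)=e_0$. For $t\le m$, the node $X_t$ has one child for each $y\in R_t$, listed in increasing order of $y$, with vector
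$$C_t\,(e_y+\delta^{2t+1}e_0). \tag{5}$$
The constant $C_t>0$ makes the children's values sum to that of $X_t$. The child $y_t$ is $X_{t+1}$, and $X_{m+1}$ is a leaf. By induction, $C_t$ does not depend on the secret.

**Carriers.** A *carrier* with parameters $(j,y,A,c)$ is a node of value $A+c\operatorname{val}(e_y)$. Each child $y\ne y_t$ of $X_t$ is a carrier $(j,y,C_t\delta^{2t+1},C_t)$, where $j$ is the block containing $t$. A carrier is a leaf if $y\notin Y_j$. Otherwise it starts a tournament.

**Tournaments.** Each node of the tournament has a triple $(A,\alpha,\zeta)$ and has value
$$A+(\zeta-\alpha\,\tau_j(y))\operatorname{val}(e_y). \tag{6}$$
The matches are numbered $s=2,\dots,M$. The carrier has triple $(A,0,c)$ and holds match $2$.

A node holding match $s$ has two children, labelled $k$ and $s$. Here $k$ is the unique label in $[s-1]$ not yet chosen on the path through this tournament. Define $\lambda_k,\lambda_s$ by
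$$\lambda_k+\lambda_s=\alpha,\qquad k\lambda_k+s\lambda_s=\zeta.$$
The child labelled $h\in\{k,s\}$ receives the triple $(A/2,\lambda_h,h\lambda_h)$ and the vector
$$\frac A2\,e_0+\lambda_hD_j^{y,h}+M|\lambda_h|\,(U_j-\nu_je_0), \tag{7}$$
where $D_j^{y,h}$ is $D_j$ with its $e_y$ coordinate replaced by $h$. In particular, **the vector (7) does not depend on $\tau_j(y)$**.

The value of (7) is $A/2+\lambda_h(h-\tau_j(y))\operatorname{val}(e_y)$, in agreement with (6). The children's triples sum to the parent's, so value is conserved. The child labelled $h$ continues as follows.

- If $h=\tau_j(y)$, it is a leaf, of value $A/2$.
- If $h\ne\tau_j(y)$ and $s<M$, it holds match $s+1$.
- If $h\ne\tau_j(y)$ and $s=M$, it is a carrier $\big(j+1,\,y,\,A/2,\,\lambda_h(h-\tau_j(y))\big)$.

**The decision problem.** Replace each fork that has more than two children by a balanced binary tree, giving each new node the sum of its children's vectors. The resulting tree has depth at most $H$. Its nodes, named by their addresses, are the states, together with $x_\infty$.

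The passive dynamics choose a uniform child and send leaves to $x_\infty$. Let $p(x)\in[2^{-H},1]$ be the passive probability of visiting $x$. Set
$$\Psi(x,:)=\frac{2^{-H}}{p(x)}F(x)^\top,\qquad\Psi(x_\infty,:)=e_0^\top.$$
A leaf $x$ has cost $q(x)=-\log(\Psi(x,:)w^*)$. All other costs are zero.

### B.2. Analysis

We first check that the family is admissible, and then bound the progress of one trajectory.

**Lemma 5.** *Each problem in the family has nonnegative features and costs, and satisfies Assumption A with $g=2^{-2H-3}\delta$. Its horizon, $B$ and $\log(1/g)$ are $O(H\log M)$. The optimal policy visits $X_{m+1}$ with probability at least $1-2m^2\delta$.*

*Proof.* By (5), each wrong child of $X_t$ has value at most $2C_t\delta^{2t+1}\le2\delta$. Hence every $X_t$ has value at least $1-2m^2\delta\ge1/2$. It follows that $C_t\delta^{2t+1}\ge\delta/4$.

Consider the tournaments below a wrong child of $X_t$. Initially $|c|/A=\delta^{-2t-1}$. The first match of a tournament has $|\lambda_1|=|\lambda_2|=|c|$. In a later match, $(\alpha,\zeta)=(\lambda,h\lambda)$ for some $h\in[M]$, and
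$$\lambda_k=\lambda\,\frac{s-h}{s-k},\qquad\lambda_s=\lambda\,\frac{h-k}{s-k}.$$
Both are at most $M|\lambda|$ in absolute value. Passing to the next carrier costs another factor of at most $M$. Each match halves $A$, and a path meets at most $L$ tournaments. Thus in (7),
$$\frac{|\lambda_h|}{A/2}\le(2M)^{ML}\delta^{-2t-1}.$$
Since $t\le t_j$, this gives
$$\frac{M|\lambda_h|\nu_j}{A/2}\le(2M)^{ML+2}\delta\le\frac12.$$
So the $e_0$ coordinate of (7) is at least $A/4$. The other coordinates are nonnegative, because $|D_j^{y,h}|\le MU_j$ coordinatewise.

Every $F(x)$ is therefore nonnegative, with $e_0$ coordinate at least $2^{-H-3}\delta$. This gives $\Psi w\ge g$ on $\mathcal W$. By conservation all values are at most $1$, so costs lie in $[0,\log(1/g)]$ and $B\le\log(1/g)+H\log2$.

Conservation is exactly the equation $\Psi w^*=P_0\Psi w^*$ at internal nodes. At leaves the Bellman equation holds by the choice of $q$. Hence $Z^*=\Psi w^*$, and $P^*$ visits a node $x$ with probability $p(x)Z^*(x)/Z^*(x_1)=\operatorname{val}(F(x))$. ∎

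We assign a *level* to each node other than $X_{m+1}$. A fork $X_t$ with $t$ in block $j$ has level $j$, as do the nodes inserted to make it binary. A carrier has the level given by its first parameter. All other tournament nodes have the level of the carrier that starts their tournament. Along a path, the level never decreases and rises by at most one at a time.

The construction has the following property:

(∗) The addresses of the nodes of level at most $j$, and everything revealed by visiting them, are determined by $\omega_1,\dots,\omega_j$.

For features, this follows from (5) and (7). For costs, a leaf with $h=\tau_j(y)$ reveals only $A/2$. A carrier of level $j$ that is a leaf reveals $A+c\operatorname{val}(e_y)$ with $y\notin Y_j$, and this weight is determined by $\omega_1,\dots,\omega_j$.

**Lemma 6.** *Fix $j\le L$, the values of $\omega_1,\dots,\omega_{j-1}$, and a deterministic sampler. Over the rest of the secret, the sampler reaches level $j+1$ with probability at most $2/M$.*

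*Proof.* By (∗), the path up to the first node of level $j$ is fixed. There are two ways to continue to level $j+1$.

The first is to pass every fork of block $j$. When the sampler chooses a child of $X_t$, its observations depend on the permutation only through $y_1,\dots,y_{t-1}$. So $y_t$ is uniform on $R_t$, and the choice is correct with probability $1/(m-t+1)$. By (4), all choices are correct with probability at most $1/M$.

The second is to enter a tournament of level $j$ and survive it. Condition on the permutation. This determines which such tournament is entered, if any, and hence its index $y$, because nothing seen before it depends on $\tau_j$. Condition also on $\tau_j(y')$ for all $y'\ne y$. The label $\tau_j(y)$ is still uniform.

By (7), the observations at nodes holding matches do not depend on this label. The sampler therefore follows a fixed sequence of $M-1$ distinct labels, until it finishes or chooses $\tau_j(y)$. It survives only if $\tau_j(y)$ is the one omitted label, which has probability $1/M$. ∎

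*Proof of Theorem 2.* We choose $M$ and an integer $\ell\ge1$ so that (3) holds with $L=r\ell$ and
$$rN(2/M)^\ell\le1/4. \tag{8}$$
In both cases, $N\ge1$ forces $r\le d$.

In case (a), take $\ell=1$ and $M=8rN$. Then (8) holds, and
$$24d(Md^3)^r\le(192\,d^5N)^r\le d!.$$

In case (b), take $M=2d^C$ and the least $\ell$ with $d^{C\ell}\ge4rN$. Then (8) holds and $d^{C\ell}\le Nd^{C+2}$. Hence
$$24d(Md^3)^L\le d^{(C+6)L}\le(Nd^{C+2})^{r(C+6)/C}\le d!.$$
The stated size bounds follow from Lemma 5.

Run a learner on a random problem from the family, and fix all coins used by it and by its samplers in the $r$ rounds. Call round $i$ *fast* if one of its trajectories reaches level $i\ell+1$.

By (∗), the event that no round before $i$ is fast is determined by $\omega_1,\dots,\omega_{(i-1)\ell}$. On that event, so are the samplers of round $i$. Apply Lemma 6 successively for $j=(i-1)\ell+1,\dots,i\ell$, noting that reaching level $j$ is determined by $\omega_1,\dots,\omega_{j-1}$. Each sampler of round $i$ then reaches level $i\ell+1$ with probability at most $(2/M)^\ell$. By (8) and a union bound, some round is fast with probability at most $1/4$.

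If no round is fast, the returned sampler $P$ is determined by $\omega_1,\dots,\omega_L$. To visit $X_{m+1}$, it must pass all forks of the last block. By (4) and the fork argument of Lemma 6, the conditional expectation of $P(\text{visit }X_{m+1})$ is at most $1/24$. By Markov's inequality, this quantity exceeds $1/2$ with conditional probability at most $1/12$.

Thus $P(\text{visit }X_{m+1})\le1/2$ with probability at least $1-\frac14-\frac1{12}=\frac23$. By averaging, the same holds for some fixed problem in the family.

By Lemma 5, $P^*$ misses $X_{m+1}$ with probability at most $2m^2\delta\le2^{-4H-5}$. On the event above, therefore, $\mathrm{TV}(P,P^*)\ge0.49$. Data processing for the indicator of this visit gives
$$\mathrm{KL}(P\|P^*)\ge\tfrac12(4H+5)\log2-\log2\ge H+1. \tag{9}$$
Equation (2) completes the proof. ∎

## C. Proofs of Section 4

*Proof of Corollary 3.* In the family above, delete $x_\infty$ and send every leaf to the root. Keep the leaf costs, and give every other state the cost $b=H\log2$. The passive chain is irreducible. It is aperiodic because $X_{m+1}$ and the wrong child of $X_{m-1}$ are leaves at consecutive depths.

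Let $Z=\Psi w^*$. Since $Z(x_1)=e^{-b}$, we have $e^{-q}P_0Z=e^{-b}Z$ at every state. So $b$ is the optimal average cost and $-\log Z$ is the differential value function.

The observations on an excursion and on the corresponding total cost trajectory determine each other. The proof of Theorem 2 therefore gives (9) with probability at least $2/3$ on some problem.

An excursion with $n\le H+1$ states costs $(n-1)b$ more than the corresponding trajectory, and $J^*(x_1)=b$. By (2) and the renewal reward theorem,
$$\lambda_P-b=\frac{\mathrm{KL}(P\|P^*)}{\mathbb E_P\,n}\ge1.\qquad∎$$
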